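# Dendritic microcircuits follow backpropagation throughout learning when their plasticity rates are matched

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning in a hierarchy of brain areas requires output errors to reach synapses far upstream. In the dendritic microcircuit of Sacramento, Costa, Bengio and Senn, interneurons expose these errors by cancelling the predictable part of top-down input. Their theorem shows that one weight update approximates backpropagation if the lateral weights are ideal, the voltages are at steady state and all top-down couplings tend to zero. Here we analyse voltages, forward synapses and lateral synapses as one dynamical system. We prove that the forward weights follow the entire backpropagation trajectory, at any depth and at arbitrary apical and interneuron coupling. This requires a weak teacher, fast membranes and a matching condition on the lateral learning rates. For all other fixed rates we find the batch limit in closed form. It is a filtered backpropagation, whose hidden updates can oppose the true ones. We also give conditions for tracking over infinite time and for convergence to zero error at nonzero nudging. As in the original theorem, true gradients require symmetric feedback. With fixed feedback, the circuit tracks feedback alignment.

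## Introduction

An animal that makes a mistake must change synapses several processing stages away from its motor output. Artificial networks solve this credit assignment problem by backpropagation of errors (backprop; Rumelhart et al., 1986). Many models now propose that dendrites allow cortex to do something similar (reviewed by von Hünerbein et al., 2026).

In the circuit of Sacramento et al. (2018a,b), interneurons copy the activity of the next area and subtract it from the feedback arriving at apical dendrites. When the lateral weights make this subtraction exact, the circuit is called *self-predicting*. Those authors showed that, in this state and for vanishing top-down coupling, the steady-state update of each forward weight agrees with backprop to leading order. They left the joint action of the plasticity rules open.

This gap matters because every forward update changes what the interneurons must copy. Moreover, the lateral rules cannot distinguish a faulty copy from a teaching signal, and they try to cancel both. The static theorem therefore does not determine what the circuit learns.

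Here we determine it. We first show that the lateral rules, acting together, find the self-predicting state from arbitrary initial weights. We then prove our main result, which extends the approximation from one idealized update to the whole course of learning. Next we identify what the circuit computes when the learning rates are not matched. Finally, we show when it learns a task exactly.

## Results

The circuit has areas $0,\dots,N$, with $N\ge2$, and is defined by Eqs. 8–10 in the Methods. Area $k$ contains $d_k$ pyramidal cells with voltages $u_k$ and forward weights $W_k$. Their partner interneurons, located in area $k-1$, have voltages $w_k$ and input weights $V_k$. They are pulled towards $u_k$ with mixing factor $\mu_k\in(0,1)$.

The apical voltage $A_k=B_k\phi(u_{k+1})-Q_k\phi(w_{k+1})$ reaches the soma with gain $\lambda_k>0$. A teacher of strength $\beta$ nudges the output towards a target $y$. The membrane time scale is $\tau$, and $\tau=0$ means that voltages are at steady state. Feedback is either *fixed* or *symmetric*, $B_k=W_{k+1}^\top$; in the second case changes of $B_k$ are also applied to $Q_k$.

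The weights $W_k,V_k,Q_k$ learn at rates $\eta_k,\eta_k',\gamma_k$. We define the two lateral mismatches and the *rate ratio* by
$$
\Delta_k=V_k-W_k,\qquad K_k=Q_k-B_k,\qquad \rho_k=\mu_k\eta_k'/\eta_k. \tag{1}
$$
The self-predicting state is $\Delta=K=0$. Bars denote the plain feedforward network with input $x$:
$$
\bar r_0=x,\quad \bar u_k=W_k\bar r_{k-1},\quad \bar r_k=\phi(\bar u_k),\quad D_k=\phi'(\bar u_k),\quad e=y-\bar u_N .
$$

Signals are $d_k\times n$ matrices with one column per pattern. Online learning is the case $n=1$, and batch learning is the case of constant patterns $(x,y)$. We write $|\cdot|$ for the Frobenius norm and $\circ$ for the entrywise product. Throughout, $\phi$ is $C^2$ with $\phi'>0$. All proofs are in the Supplementary analysis.

### The lateral circuit becomes self-predicting from arbitrary initial weights

Sacramento et al. treated the two lateral rules separately and for vanishing coupling. Neither restriction is needed.

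**Theorem 1.** *Let $\tau=0$, let the feedback be fixed, and let $\eta_k',\gamma_k>0$ and $\eta_k\ge0$. Consider any solution on $[0,\infty)$, with any initial weights and any measurable choice of steady states.*

*(a) If $0<\inf\phi'\le\sup\phi'<\infty$, then*
$$
|\Delta(t)|^2+|K(t)|^2+\int_0^t|A|^2\le C\Big(|\Delta(0)|^2+|K(0)|^2+\beta^2\int_0^t|y-u_N|^2\Big). \tag{2}
$$
*The constant $C$ is independent of $t$, the patterns and the forward weights.*

*(b) Let $\phi$ be as in (a), or let $\phi$ and $\phi'$ be bounded. Suppose that $\beta=0$, all $\eta_k=0$, the patterns are constant, and $\bar r_1,\dots,\bar r_N$ have full row rank. Then $\Delta(t)\to0$ and $K(t)\to0$.*

Part (b) covers logistic neurons. A long enough developmental stage thus supplies the nearly ideal initial weights used below.

### Matched plasticity makes the circuit follow the backprop trajectory

Put $\kappa_k=\lambda_k(1-\mu_{k+1})$. We compare the circuit with the reference dynamics $\dot W^\circ=\beta F(W^\circ,t)$, $W^\circ(0)=W(0)$, where
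$$
F_k=\eta_k(D_k\circ\delta_k)\bar r_{k-1}^\top,\qquad \delta_N=e,\qquad \delta_k=\kappa_kB_k(D_{k+1}\circ\delta_{k+1}). \tag{3}
$$
With fixed feedback this is feedback alignment (Lillicrap et al., 2016). With symmetric feedback it is backprop:
$$
F_k=-\alpha_k\nabla_{W_k}L,\qquad \alpha_k=\eta_k\prod_{l=k}^{N-1}\kappa_l,\qquad L=\sum_{\text{entries}}\int_y^{\bar u_N}\phi'(v)(v-y)\,dv. \tag{4}
$$
Up to scale and an additive constant, $L$ is the weak-nudging limit of the loss of Sacramento et al. Learning takes a time of order $1/\beta$.

Let the patterns be $\Lambda$-Lipschitz in time, and put $\tau'=\tau(1+\Lambda)$. If $\tau=0$, piecewise continuity suffices and $\tau'=0$. Define
$$
\varepsilon=\beta+\max_k|\rho_k-1|+\frac{\tau'+\max_k\gamma_k+|K(0)|}{\beta}+\frac{|\Delta(0)|}{\sqrt\beta}. \tag{5}
$$

**Theorem 2 (main result).** *Fix the network, any $\lambda_k,\eta_k>0$ and $\mu_k\in(0,1)$, and any $R,T>0$. There are $\varepsilon_0,C>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $|x|,|y|,|W^\circ|\le R$ on $[0,T/\beta]$, then the solution of Eqs. 8–10 exists on that interval, and*
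$$
\sup_{t\le T/\beta}|W(t)-W^\circ(t)|+\Big(\beta\int_0^{T/\beta}\big|\beta^{-1}\dot W-F(W,t)\big|^2dt\Big)^{1/2}\le C\varepsilon. \tag{6}
$$

Both the weights and their instantaneous updates therefore follow the reference algorithm. The theorem improves on the static result in three ways:

- The self-predicting state is maintained by the dynamics, while the forward weights change by amounts of order one.
- The apical gain and the interneuron nudging are arbitrary, so they need not attenuate the error by a vanishing factor at each area.
- The voltages obey their differential equations, and their proximity to a steady state is proved.

The input stream needs no stationarity or rank condition.

The mechanism is a cancellation. An interneuron receives the fraction $\mu_k$ of its partner's error. If $\rho_k=1$, the two cells make the same weight change to first order, so forward learning hardly disturbs the copy.

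The continuous-time simulations in Figs. 2 and 3 of Sacramento et al. (2018a) use $\mu=8/19$ and $\eta'/\eta=19/8$, which gives exactly $\rho=1$. This ratio does not appear in their analysis, and their four-area MNIST network has $\rho=0.2$.

### Unmatched plasticity filters the backpropagated error

One might expect that fast lateral plasticity would also justify the self-predicting assumption. It does not: the lateral weights absorb part of the teaching signal.

Call $W$ *non-degenerate* if $\bar r_k$ has rank $\min(d_k,n)$ for $1\le k\le N$. For a $d_k\times n$ matrix $Y$, let $P_kY$ be the unique matrix whose rows lie in the row space of $\bar r_{k-1}$ and which satisfies
$$
\big(D_k\circ(Y-P_kY)\big)\bar r_{k-1}^\top=0 .
$$
This is the slope-weighted least-squares fit of $Y$ by the activity of area $k-1$. Let $\Pi_k$ be the orthogonal projector onto the row space of $\bar r_{k+1}$ if $\gamma_k>0$, and let $\Pi_k=0$ otherwise. *Filtered backprop* is Eq. 3 with the recursion
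$$
\delta_k=\kappa_kB_k\Big(D_{k+1}\circ\big[\delta_{k+1}-(1-\rho_{k+1}^{-1})P_{k+1}\delta_{k+1}\big]\Big)(\mathrm{Id}-\Pi_k). \tag{7}
$$

**Theorem 3.** *Let the patterns be constant. Fix any $\rho_k>0$ and $\gamma_k\ge0$, and let $K_k(0)=0$ wherever $\gamma_k=0$.*

*(a) Let $W^\circ$ be the filtered backprop trajectory from $W(0)$, which is a function of $\beta t$. Suppose it exists and is non-degenerate for $\beta t\le T$. If $\varepsilon'=\beta+\tau/\beta+|\Delta(0)|+|K(0)|$ is small enough, then*
$$
\sup_{t\le T/\beta}|W(t)-W^\circ(t)|\le C\varepsilon' .
$$

*(b) With symmetric feedback, filtered backprop equals backprop for all networks and data if and only if all $\rho_k=1$ and all $\gamma_k=0$. For any other rates, there are linear networks with two patterns in which the two updates of a hidden weight matrix make an angle arbitrarily close to $180^\circ$.*

Thus the part of the error that is linearly predictable from the area below is divided by $\rho_{k+1}$. Very fast interneuron plasticity removes that part altogether.

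Plastic apical inhibition removes a further component. If $\gamma_k>0$ and $n\le d_{k+1}$, then $\Pi_k=\mathrm{Id}$, and in the limit areas $1,\dots,k$ do not learn at all.

### The matched circuit reaches zero error at nonzero nudging

The error in Theorem 2 could accumulate over longer times or leave a residual loss. For trajectories that approach a regular solution, neither happens.

**Theorem 4.** *Let the patterns be constant and the feedback symmetric, with $\rho_k=1$, $\gamma_k=0$ and $K(0)=0$. Let $W^*$ be non-degenerate with $e(W^*)=0$.*

*(a) Suppose that the backprop trajectory $W^\circ$ converges to $W^*$, and that $|\nabla L|^2\ge c_0L$ near $W^*$ for some $c_0>0$. For all sufficiently small $\varepsilon$, the weights of the circuit converge, and*
$$
\sup_{t\ge0}|W(t)-W^\circ(t)|\le C\varepsilon,\qquad |e(W(t))|\le C\exp(-c\beta t).
$$

*(b) Let $\tau=0$, and let $\beta>0$ be arbitrary. Suppose that the derivative of $W\mapsto\bar u_N$ is surjective at $W^*$. If $(W(0),\Delta(0))$ is close enough to $(W^*,0)$, the weights converge exponentially to a point with $e=0$.*

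The inequality in (a) is the Polyak–Łojasiewicz condition. It follows from the surjectivity assumed in (b). In part (b), no coupling in the circuit needs to be weak.

## Discussion

The algorithm implemented by the dendritic microcircuit depends on its lateral learning rates. A lateral mismatch of order $\beta$ leaves the circuit looking self-predicting, yet it is as large as the error signal. It disappears at leading order when interneurons learn in step with their partners and apical inhibition changes slowly.

Several limitations remain. We do not derive weight symmetry, and we omit noise. The constants depend on the size of the network and may grow exponentially with depth. Theorems 1b, 3 and 4 concern batch learning. Theorems 1 and 4b assume steady states without proving that the voltages settle there.

**Experimental predictions.**

(1) *Matched rates.* If the circuit implements backprop, the plasticity rate of an interneuron relative to its pyramidal partner should be the reciprocal of its top-down mixing factor.

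(2) *Slow apical inhibition.* Accelerating plasticity at apical inhibitory synapses should impair learning in lower areas, especially in tasks with few distinct stimuli.

**Comparison to previous approaches.** The closest results are those of Sacramento et al. (2018a,b). Later work relaxed their assumptions by changing the model. Prospective neurons remove the relaxation time and allow errors to be computed in real time (Haider et al., 2021; Senn et al., 2024). Max et al. (2024) add a local rule for the feedback weights, analyse it at fixed forward weights, and simulate joint learning.

Meulemans et al. (2022) allow strong feedback by optimizing a different objective. Their interneuron circuit assumes identical weights in the two populations. The equivalence results for the related circuits of Greedy et al. (2022) and Yang and Li (2022) also assume balanced weights. We know of no earlier trajectory theorem for the jointly plastic circuit, nor of Eq. 7.

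Several ideas used here are borrowed. That only the output nudging need be weak is known for energy-based networks (Scellier and Bengio, 2017; Whittington and Bogacz, 2017). Keeping two weights equal through equal increments goes back to Kolen and Pollack (1994). The proofs use the energy estimates of adaptive control (Ioannou and Sun, 1996) and the fast–slow viewpoint of Tikhonov (1952). They also use the inequality of Polyak (1963) and weak convexity of composite losses (Drusvyatskiy and Paquette, 2019).

## Methods

**Neuron and network model.** Put $r_0=x$, $r_k=\phi(u_k)$, $a_k=W_kr_{k-1}$ and $b_k=V_kr_{k-1}$. Pyramidal cells ($1\le k\le N$) and interneurons ($2\le k\le N$) obey
$$
\tau\dot u_k=g_k(a_k-u_k+I_k),\qquad \tau\dot w_k=g_k\big(b_k-w_k+\nu_k(u_k-w_k)\big), \tag{8}
$$
where $g_k,\nu_k>0$, $\mu_k=\nu_k/(1+\nu_k)$, and
$$
I_N=\beta(y-u_N),\qquad I_k=\lambda_kA_k=\lambda_k\big(B_k\phi(u_{k+1})-Q_k\phi(w_{k+1})\big)\quad(k<N). \tag{9}
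$$

These are the noise-free equations of Sacramento et al. (2018a), with dendritic attenuation absorbed into $W_k$ and $V_k$. In their notation, $Q_k=-\mathbf W^{\rm PI}_{k,k}$, $\lambda_k=g_{\rm A}/(g_{\rm lk}+g_{\rm B}+g_{\rm A})$ and $\nu_k=g_{\rm som}/(g_{\rm lk}+g_{\rm D})$.

Using the same $g_k$ for both partners matches their integration times. It means $g_{\rm D}=g_{\rm B}+g_{\rm A}$, with $g_{\rm A}=0$ at the output. This condition plays no role when $\tau=0$.

In Theorems 2–4 the voltages start at the unique steady state near $u=w=\bar u$, which is constructed below. If $\tau=0$, they remain on that branch.

**Synaptic plasticity.** The rules are those of Sacramento et al., which build on Urbanczik and Senn (2014):
$$
\begin{aligned}
\dot W_k&=\eta_k\big(\phi(u_k)-\phi(a_k)\big)r_{k-1}^\top,\\
\dot V_k&=\eta_k'\big(\phi(w_k)-\phi(b_k)\big)r_{k-1}^\top,\\
\dot Q_k&=\dot B_k+\gamma_kA_k\phi(w_{k+1})^\top .
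\end{aligned} \tag{10}
$$
With fixed feedback, $\dot B_k=0$ and all rules are local. With symmetric feedback, the added term $\dot B_k$ means that the mechanism imposing symmetry acts on both apical pathways. For $\gamma_k=0$ and $K(0)=0$, this is the assumption $Q_k=B_k=W_{k+1}^\top$ of the original theorem.

## Supplementary information

### Supplementary analysis

Positive constants $c,C$ may change from line to line. They depend on the network, the parameters held fixed and the stated compact sets. Except in Theorem 4b, they do not depend on $\beta$ or $\tau$. Differential inequalities hold almost everywhere. When differentiating a norm, we use that a Lipschitz function has zero derivative almost everywhere on its zero set.

Put $z_k=u_k-w_k$, $S=(z_N,\dots,z_2,u_1,\dots,u_N)$ and $\bar S=(0,\bar u)$. Then Eq. 8 becomes $\tau\dot S=G(S)$, where
$$
G_{z_k}=g_k\big(I_k-\Delta_kr_{k-1}-(1+\nu_k)z_k\big),\qquad G_{u_k}=g_k(a_k-u_k+I_k), \tag{S1}
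$$
and, for $k<N$,
$$
I_k=\lambda_k\Big[B_k\big(\phi(u_{k+1})-\phi(u_{k+1}-z_{k+1})\big)-K_k\phi(u_{k+1}-z_{k+1})\Big]. \tag{S2}
$$
We abbreviate
$$
m_k=\Delta_k\bar r_{k-1},\qquad j_k=K_k\bar r_{k+1},\qquad \xi=G(S),
$$
$$
\omega=\beta+\tau'+|\Delta|+|K|,\qquad s=\beta|e|+|m|+|j|+|\xi|,\qquad \mathcal R=\omega s+|\xi| .
$$
Here $s$ measures the current signal, $\omega$ the distance from the ideal circuit, and $\mathcal R$ the remainders. If $\tau=0$, then $\xi=0$.

**Voltages remain close to the bottom-up prediction.**

**Lemma 1.** *Given $R$, there is $\omega_0>0$ such that the following holds as long as $|W|,|x|,|y|\le R$ and $\omega\le\omega_0$. The field $G$ has exactly one zero in a ball of fixed radius around $\bar S$, and this zero is $C^1$ in the weights and patterns. The solution started there satisfies*
$$
|S-\bar S|\le Cs,\qquad |\xi|\le C\tau',\qquad s\le C\omega,
$$
*and all weights move at speed $O(s)$. For $\tau>0$ and a fixed equivalent norm $|\cdot|_*$,*
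$$
\tau\tfrac{d}{dt}|\xi|_*\le-c|\xi|_*+C\tau(s+\Lambda). \tag{S3}
$$
*The constants are uniform for bounded $\rho_k,\gamma_k$.*

*Proof.* Consider the Jacobian $G'(S)$ at $z=0$, $\Delta=K=0$ and $\beta=0$. By S2, $I_k$ then has a nonzero derivative only with respect to $z_{k+1}$. Hence $G'$ is block lower triangular in the order chosen for $S$. Its diagonal blocks are $-g_k(1+\nu_k)\mathrm{Id}$ and $-g_k\mathrm{Id}$, and its other blocks are bounded.

Let $|v|_*^2=\sum_i\theta^{2i}|v_i|^2$, where $i$ numbers the blocks. In this norm every off-diagonal block is $O(\theta)$. Fix $\theta$ small enough that the diagonal dominates. In general, $G'$ differs from the triangular matrix by $O(|z|+\omega)$. Therefore
$$
\langle v,G'(S)v\rangle_*\le-c|v|_*^2 \tag{S4}
$$
on a small ball $\mathcal U=\{|S-\bar S|_*\le\sigma\}$, provided $\omega$ is small. Integrating along a segment gives
$$
\langle S-\bar S,G(S)-G(\bar S)\rangle_*\le-c|S-\bar S|_*^2 .
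$$

By S1 and S2, $G(\bar S)=O(\beta|e|+|m|+|j|)=O(\omega)$. Thus $|S-\bar S|\le Cs$ on $\mathcal U$. For $\omega_0\ll\sigma$, the field points inwards on $\partial\mathcal U$, so it has a zero by Brouwer's theorem. The zero is unique by S4 and is $C^1$ by the implicit function theorem.

At $S=\bar S$, the quantities $u_k-a_k$, $w_k-b_k$ and $A_k$ equal $0$, $-m_k$ and $-j_k$. They are Lipschitz in $S$, so on $\mathcal U$ all weights move at speed $O(s)$.

For $\tau>0$, differentiating $\xi$ gives $\tau\dot\xi=G'(S)\xi+O(\tau(s+\Lambda))$, and S4 yields S3. Since $\xi(0)=0$ and $s$ is bounded on $\mathcal U$, we obtain $|\xi|\le C\tau'$. Hence $s\le C\omega$, and for small $\omega_0$ the solution never reaches $\partial\mathcal U$. ∎

**Error propagation through imperfect lateral weights.** Define
$$
\hat h_N=\beta e,\qquad \hat h_k=\kappa_kB_k\big(D_{k+1}\circ(\hat h_{k+1}-m_{k+1})\big)-\lambda_kj_k. \tag{S5}
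$$
In particular, $\hat h=O(s)$.

**Lemma 2.** *Under the conditions of Lemma 1,*
$$
\begin{aligned}
\dot W_k&=\eta_k(D_k\circ\hat h_k)\bar r_{k-1}^\top+O(\mathcal R),\\
\dot\Delta_k&=\eta_k\Big[D_k\circ\big((\rho_k-1)\hat h_k-\rho_km_k\big)+O(\mathcal R)\Big]r_{k-1}^\top,\\
\dot K_k&=(\gamma_k/\lambda_k)\big[\hat h_k\bar r_{k+1}^\top+O(\mathcal R)\big].
\end{aligned} \tag{S6}
$$

*Proof.* Put $h_k=u_k-a_k$. By S1, $h_k=I_k+O(|\xi|)$. By Lemma 1, $\Delta_kr_{k-1}=m_k+O(\omega s)$. Using S1 again, together with $w_k-b_k=h_k-\Delta_kr_{k-1}-z_k$, we find
$$
z_k=(1-\mu_k)(h_k-m_k)+O(\mathcal R),\qquad w_k-b_k=\mu_k(h_k-m_k)+O(\mathcal R).
$$

Each of $u_k,w_k,a_k,b_k$ is within $O(s)$ of $\bar u_k$. For any two of them, say $v$ and $v'$,
$$
\phi(v)-\phi(v')=D_k\circ(v-v')+O(s^2),\qquad s^2\le C\mathcal R .
$$
Also $K_k\phi(w_{k+1})=j_k+O(\omega s)$ and $I_N=\beta e+O(\beta s)$. Substituting into S2 shows that $h$ satisfies S5 up to $O(\mathcal R)$. Downward induction gives $h=\hat h+O(\mathcal R)$. Inserting these expansions into Eq. 10, with $\eta_k'\mu_k=\rho_k\eta_k$, gives S6. ∎

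For $\Delta=K=0$ and $\tau=0$, the lemma gives $\dot W=\beta F+O(\beta^2)$. This is the static approximation, now at fixed $\lambda_k$ and $\mu_k$.

**Learning as backpropagation along the whole trajectory.**

*Proof of Theorem 2.* Apply the lemmas with $R+1$. We work up to the first time at which $|W|=R+1$ or $\omega=\omega_1$, where $\omega_1\le\omega_0$ is a small constant. Put
$$
X=|\Delta|^2/\beta+|K|^2/\beta^2,
$$
so that $X(0)\le\varepsilon^2$. Lemma 1 and Eq. 5 give
$$
|\xi|\le C\varepsilon\beta,\qquad s\le C(\beta+|m|+|K|),\qquad (\varepsilon+\omega)^2\le C(\varepsilon^2+X).
$$

The remainder in the second line of S6 is multiplied by $r_{k-1}^\top$. Taking the inner product with $\Delta_k$ therefore gives
$$
\begin{aligned}
\tfrac12\tfrac{d}{dt}|\Delta_k|^2&=\eta_k\big\langle m_k+O(\mathcal R),\,-\rho_kD_k\circ m_k+O(\varepsilon s+\mathcal R)\big\rangle\\
&\le-c|m_k|^2+C(\varepsilon+\omega)^2s^2+C|\xi|^2 .
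\end{aligned}
$$
Here we used $\rho_k\ge1/2$ and the positive lower bound on $\phi'$ over compact sets. Sum over $k$. For small $\varepsilon_0$ and $\omega_1$, the contribution of $|m|^2$ to $s^2$ is absorbed by the negative term, leaving
$$
\tfrac{d}{dt}|\Delta|^2\le-c_1|m|^2+C\beta^2(\varepsilon^2+X).
$$

The third line of S6 gives $|\dot K|\le C\varepsilon\beta s$. By Young's inequality,
$$
\beta^{-2}\tfrac{d}{dt}|K|^2\le C\varepsilon\sqrt X\,(\beta+|m|+|K|)\le\frac{c_1}{2\beta}|m|^2+C\beta(\varepsilon^2+X).
$$
Combining the two estimates,
$$
\dot X+\frac{c_1}{2\beta}|m|^2\le C\beta(\varepsilon^2+X).
$$
For $t\le T/\beta$, Gronwall's inequality yields
$$
|\Delta|\le C\varepsilon\sqrt\beta,\qquad |K|\le C\varepsilon\beta,\qquad \int_0^t|m|^2\le C\varepsilon^2\beta. \tag{S7}
$$

In particular, $\omega\le C\varepsilon$ and $\mathcal R\le C(|m|+\varepsilon\beta)$. Comparing S5 with Eq. 3 gives $\hat h=\beta\delta+O(|m|+|j|)$. Hence
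$$
|\dot W-\beta F(W,t)|\le C(|m|+\varepsilon\beta).
$$
Together with S7, this proves the integral bound in Eq. 6. By Cauchy–Schwarz it also gives $\int_0^t|\dot W-\beta F|\le C\varepsilon$.

On $|W|\le R+1$, the field $\beta F$ has Lipschitz constant $C\beta$ in $W$. A second use of Gronwall's inequality gives $|W-W^\circ|\le C\varepsilon$. For small $\varepsilon_0$ neither stopping condition is reached, so the solution and the estimates extend to $T/\beta$. ∎

**Lateral plasticity as a filter.** Let the patterns be constant, let the rates and $K(0)$ be as in Theorem 3, and let $\delta$ and $F$ refer to Eq. 7. Define
$$
m_k^*=\beta(1-\rho_k^{-1})P_k\delta_k,\qquad j_k^*=\frac{\kappa_k}{\lambda_k}B_k\big(D_{k+1}\circ(\beta\delta_{k+1}-m_{k+1}^*)\big)\Pi_k,
$$
and put $\tilde m=m-m^*$ and $\tilde j=j-j^*$.

The projections are $C^1$ on the open set of non-degenerate weights, because the ranks are constant there. Thus $F$ is $C^1$. On compact subsets, $m^*$ and $j^*$ are $O(\beta|e|)$, and their derivatives in $W$ are $O(\beta)$.

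**Lemma 3.** *Suppose that Lemma 1 applies, that $W$ lies in a compact set of non-degenerate weights, and that $\omega$ is small enough. There is a function $U$, comparable to $|\tilde m|+|\tilde j|$, such that*
$$
\dot U\le-cU+C(\omega\beta|e|+|\xi|), \tag{S8}
$$
$$
|\dot\Delta|+|\dot K|+|\dot W-\beta F(W)|\le C(U+\omega\beta|e|+|\xi|). \tag{S9}
$$

*Proof.* Substituting $(m^*,j^*)$ for $(m,j)$ in S5 gives $\beta\delta$. Hence $\chi=\hat h-\beta\delta$ satisfies
$$
\chi_N=0,\qquad \chi_k=\kappa_kB_k\big(D_{k+1}\circ(\chi_{k+1}-\tilde m_{k+1})\big)-\lambda_k\tilde j_k .
$$
The definitions of $P_k$ and $\Pi_k$ give
$$
\big[D_k\circ((\rho_k-1)\beta\delta_k-\rho_km_k^*)\big]\bar r_{k-1}^\top=0,\qquad \gamma_k\delta_k\bar r_{k+1}^\top=0 .
$$
Replacing $r$ by $\bar r$ in S6 costs $O(\mathcal R)$. Therefore
$$
\begin{aligned}
\dot\Delta_k&=\eta_k\big[D_k\circ((\rho_k-1)\chi_k-\rho_k\tilde m_k)\big]\bar r_{k-1}^\top+O(\mathcal R),\\
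\dot K_k&=(\gamma_k/\lambda_k)\chi_k\bar r_{k+1}^\top+O(\mathcal R).
\end{aligned} \tag{S10}
$$
Since $\dot W=O(s)$, we also have $\frac{d}{dt}\tilde m_k=\dot\Delta_k\bar r_{k-1}+O(\omega s)$ and $\frac{d}{dt}\tilde j_k=\dot K_k\bar r_{k+1}+O(\omega s)$.

Order the variables as $\tilde m_N,\tilde j_{N-1},\tilde m_{N-1},\dots,\tilde m_2,\tilde j_1$. Omit every $\tilde j_k$ with $\gamma_k=0$, since it vanishes identically. Up to $O(\mathcal R)$ and bounded linear terms in earlier variables, the derivatives of $\tilde m_k$ and $\tilde j_k$ are
$$
-\eta_k\rho_k(D_k\circ\tilde m_k)\bar r_{k-1}^\top\bar r_{k-1}\qquad\text{and}\qquad-\gamma_k\tilde j_k\bar r_{k+1}^\top\bar r_{k+1}.
$$

Both terms are strictly damping. The rows of $\tilde m_k$ lie in the row space of $\bar r_{k-1}$, so $\tilde m_k=Z\bar r_{k-1}$ with $|Z|\le C|\tilde m_k|$. Then
$$
c|\tilde m_k|^2\le\langle\tilde m_k,D_k\circ\tilde m_k\rangle=\big\langle Z,(D_k\circ\tilde m_k)\bar r_{k-1}^\top\big\rangle,
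$$
which gives
$$
\big|(D_k\circ\tilde m_k)\bar r_{k-1}^\top\big|\ge c|\tilde m_k|. \tag{S11}
$$
In the same way, $|\tilde j_k\bar r_{k+1}^\top|\ge c|\tilde j_k|$.

Let $U_1,U_2,\dots$ be the norms $\langle\tilde m_k,D_k\circ\tilde m_k\rangle^{1/2}$ and $|\tilde j_k|$, in the order above. Differentiate their squares, use these two lower bounds, and absorb the term containing $\dot D_k=O(\omega)$. This gives
$$
\dot U_i\le-cU_i+C\sum_{l<i}U_l+C\mathcal R .
$$
For a small fixed $\theta$, the sum $U=\sum_i\theta^iU_i$ satisfies $\dot U\le-cU+C\mathcal R$.

Finally, $s\le C(\beta|e|+U+|\xi|)$, so $\mathcal R\le C(\omega\beta|e|+\omega U+|\xi|)$. Absorbing $\omega U$ proves S8. Eq. S9 follows from S6, S10 and $\chi=O(U)$. ∎

*Proof of Theorem 3.* (a) Choose a compact non-degenerate neighbourhood of the reference path. We work as long as $W$ lies in it and $\omega$ is small. For a large constant $C_1$, put $\Omega=|\Delta|+|K|+C_1U$. Since $|\xi|\le C\tau\le C\beta\varepsilon'$, Lemma 3 gives
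$$
\dot\Omega+U\le C\beta(\Omega+\varepsilon'),\qquad \Omega(0)\le C\varepsilon' .
$$
Hence $\Omega+\int_0^tU\le C\varepsilon'$ for $t\le T/\beta$. By S9, $\int_0^t|\dot W-\beta F(W)|\le C\varepsilon'$. Gronwall's inequality gives $|W-W^\circ|\le C\varepsilon'$. For small $\varepsilon'$, these estimates exclude an exit before $T/\beta$.

(b) If all $\rho_k=1$ and all $\gamma_k=0$, Eq. 7 reduces to Eq. 3. Otherwise, let $k$ be the largest index with $\rho_{k+1}\ne1$ or $\gamma_k>0$. Put $f=0$ if $\gamma_k>0$, and $f=1/\rho_{k+1}$ if $\gamma_k=0$. Then $f\ne1$.

Take $\phi(v)=v$, with two neurons in each area $l<k$ and one in each area $l\ge k$. Set
$$
x=\begin{pmatrix}1&0\\ \ell&\ell\end{pmatrix},\qquad W_k=(1,0),\qquad W_l=\mathrm{Id}\ \ (l\ne k).
$$
Then $\bar r_l=x$ for $l<k$ and $\bar r_l=(1,0)$ for $l\ge k$, so $W$ is non-degenerate for $\ell>0$. Choose $y$ so that $e=(1,-\frac{1+f}2)$.

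By the choice of $k$, $\delta_{k+1}$ is a positive multiple of $e$. The filter in Eq. 7 multiplies its first entry by $f$ and leaves the second unchanged. Up to a common positive factor, the filtered and backprop updates of $W_k$ are
$$
\Big(f,\,-\ell\,\tfrac{1-f}2\Big)\qquad\text{and}\qquad\Big(1,\,\ell\,\tfrac{1-f}2\Big).
$$
Their angle tends to $180^\circ$ as $\ell\to\infty$. ∎

**Convergence to zero error.**

*Proof of Theorem 4a.* Here $m^*=j^*=0$, and $F$ is given by Eq. 4. Let $\mathcal N$ be a closed ball around $W^*$ on which the weights are non-degenerate and $|\nabla L|^2\ge c_0L$. On $\mathcal N$, the function $E=\sqrt L$ is comparable to $|e|$, and $|\nabla L|\le CE$.

Suppose that $W\in\mathcal N$ and that $\omega$ is small. Put $Y=U+C_1\tau|\xi|_*$ with $C_1$ large. Eqs. S3, S8 and S9, together with $\tau\le\omega$, give
$$
\dot Y\le-c(U+|\xi|)+C\omega\beta E,\qquad \dot E\le-c\beta E+C(U+|\xi|). \tag{S12}
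$$
Choose $C_2$ large and then the bound on $\omega$ small. The function $H=E+C_2Y$ satisfies
$$
\dot H\le-c(\beta E+U+|\xi|)\le-c'\beta H. \tag{S13}
$$
All weights move at speed $O(s)=O(\beta E+U+|\xi|)$. After any time $t_0$ they therefore travel a distance at most $CH(t_0)$, as long as these conditions hold.

Fix a small $\zeta>0$. Choose $T$, independent of $\beta$, such that $|W^\circ(t)-W^*|\le\zeta$ for $t\ge t_0=T/\beta$. By Theorem 2 and S7, the quantities $|W-W^\circ|$, $\omega$ and $Y$ are at most $C_T\varepsilon$ at $t_0$. Hence $H(t_0)\le C\zeta+C_T\varepsilon$, with $C$ independent of $T$.

Take first $\zeta$ and then $\varepsilon$ small. The bound on the distance travelled then keeps $W$ in $\mathcal N$ and $\omega$ small for all later times. Eq. S13 now gives exponential decay of $e$ and convergence of the weights.

It remains to prove tracking after $t_0$. Let $\hat\omega=\sup_{t\ge t_0}\omega$. Integrating S12 and S13 gives
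$$
\int_{t_0}^\infty(U+|\xi|+\omega\beta E)\le C_T\varepsilon+C\hat\omega H(t_0).
$$
By S9, a bound of the same form holds for $\hat\omega$. Since $H(t_0)$ is small, $\hat\omega\le C_T\varepsilon$. Using S9 once more,
$$
\int_{t_0}^\infty|\dot W-\beta F(W)|\le C_T\varepsilon. \tag{S14}
$$

Let $v=W-W^\circ$, and mark quantities evaluated at $W^\circ$ by $\circ$. We have $\langle\nabla L(W),v\rangle=-\langle e,\bar r_N'(W)v\rangle$. Both $\bar r_N'(W)v$ and $\bar r_N'(W^\circ)v$ equal $\bar r_N-\bar r_N^\circ+O(|v|^2)$. Consequently
$$
\langle\nabla L(W)-\nabla L(W^\circ),v\rangle\ge\langle\bar u_N-\bar u_N^\circ,\ \bar r_N-\bar r_N^\circ\rangle-C(|e|+|e^\circ|)|v|^2 .
$$
The first term on the right is nonnegative, because $\phi$ is increasing. In the norm $|v|_\alpha^2=\sum_k|v_k|^2/\alpha_k$, it follows that
$$
\tfrac{d}{dt}|v|_\alpha\le C\beta(|e|+|e^\circ|)|v|_\alpha+C|\dot W-\beta F(W)| .
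$$
Both errors are at most $C\exp(-c\beta(t-t_0))$; for $e^\circ$ this follows directly from the Polyak–Łojasiewicz condition. Thus $\beta\int_{t_0}^\infty(|e|+|e^\circ|)\le C$. Gronwall's inequality and S14 complete the proof. ∎

*Proof of Theorem 4b.* Now $\beta$ is fixed. For this proof, redefine $\omega=|W-W^*|+|\Delta|$ and $s=|e|+|m|$, so that $s\le C\omega$.

Write $p=u-\bar u$, with $p_0=0$. Linearize S1 about $\bar S$, freezing the coefficients at $(W^*,0)$. With $h_1=p_1$ and $h_k=p_k-W_k(D_{k-1}\circ p_{k-1})$, the linearized steady-state equations are
$$
h_N=\beta(e-p_N),\qquad z_k=(1-\mu_k)(h_k-m_k),\qquad h_k=\lambda_kW_{k+1}^\top(D_{k+1}\circ z_{k+1}). \tag{S15}
$$

Let $M_k=\partial\bar u_N/\partial\bar u_k$, and regard $D_k$ as a multiplication operator. Put $v=D_Nh_N$. Then
$$
p_N=\sum_kM_kh_k,\qquad D_kh_k=\frac{\alpha_k}{\eta_k}M_k^\top v+O(|m|).
$$
The first equation of S15 therefore gives
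$$
v=\Gamma e+O(|m|),\qquad \Gamma=\Big(\beta^{-1}D_N^{-1}+\sum_k\frac{\alpha_k}{\eta_k}M_kD_k^{-1}M_k^\top\Big)^{-1}.
$$
The operator $\Gamma$ is symmetric and positive definite for every $\beta>0$.

In particular, $e=m=0$ forces $v=0$ and hence $h=p=z=0$. Thus $G'(\bar S)$ is invertible at $(W^*,0)$, where $G(\bar S)=0$. The implicit function theorem gives a unique nearby steady state. It satisfies $|S-\bar S|\le C|G(\bar S)|\le Cs$, and it solves S15 up to $O(\omega s)$.

Let $J$ be the derivative of $W\mapsto\bar u_N$ at $W^*$, and let $\alpha$ multiply the $k$th weight block by $\alpha_k$. Expanding Eq. 10 as in Lemma 2, with $\rho_k=1$, gives
$$
\dot e=-J\alpha J^\top\Gamma e+O(|m|+\omega s),\qquad \dot m_k=-\eta_k(D_k\circ m_k)\bar r_{k-1}^\top\bar r_{k-1}+O(\omega s).
$$
In the second equation we evaluate $D_k$ and $\bar r_{k-1}$ at the current weights.

Put $E=\langle e,\Gamma e\rangle^{1/2}$ and $U=\sum_k\langle m_k,D_k\circ m_k\rangle^{1/2}$. Since $J$ is surjective, $J\alpha J^\top$ is positive definite. Together with S11, applied to $m_k$, this gives
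$$
\dot E\le-cE+C(U+\omega s),\qquad \dot U\le-cU+C\omega s .
$$
For large $C_1$ and small $\omega$, the quantity $E+C_1U$ decays exponentially, and it is comparable to $s$. The weights move at speed $O(s)$, so they travel a distance $O(s(0))$. Hence $\omega$ stays small and the weights converge exponentially. ∎

**Interneuron plasticity far from the self-predicting state.**

*Proof of Theorem 1.* Put $h_k=u_k-a_k$, $q_k=u_k-b_k$ and $p_k=\phi(w_k)-\phi(b_k)$. At every steady state,
$$
h_k=I_k,\qquad w_k-b_k=\mu_kq_k,\qquad u_k-w_k=(1-\mu_k)q_k,\qquad \Delta_kr_{k-1}=h_k-q_k .
$$
Eq. 10 then gives the exact identity
$$
\tfrac12\tfrac{d}{dt}|\Delta_k|^2=\big\langle\eta_k'p_k-\eta_k(\phi(u_k)-\phi(a_k)),\ h_k-q_k\big\rangle. \tag{S16}
$$
We also have
$$
K_{k-1}\phi(w_k)=B_{k-1}\big(\phi(u_k)-\phi(w_k)\big)-A_{k-1}. \tag{S17}
$$
Since $\phi$ is Lipschitz, it follows that
$$
\tfrac12\tfrac{d}{dt}|K_{k-1}|^2=\gamma_{k-1}\big\langle A_{k-1},K_{k-1}\phi(w_k)\big\rangle\le-\tfrac12\gamma_{k-1}|A_{k-1}|^2+C|q_k|^2. \tag{S18}
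$$

(a) Here $\langle p_k,q_k\rangle\ge c|q_k|^2$, so the right side of S16 is at most $-c|q_k|^2+C|h_k|^2$. Start from $h_N=\beta(y-u_N)$ and use $h_{k-1}=\lambda_{k-1}A_{k-1}$. Integrating this inequality and S18 alternately, for $k=N,\dots,2$, proves Eq. 2. It bounds $\int|q|^2$ in the same way.

(b) We first show that $\Delta$ and $K$ are bounded and that $h,q\in L^2(0,\infty)$. For $\phi$ as in (a), this has just been proved.

If $\phi$ and $\phi'$ are bounded, we use downward induction with the hypothesis $h_k\in L^2\cap L^\infty$, starting from $h_N=0$. Each entry of $p_k$ has the sign of the corresponding entry of $q_k$ and is at most a constant times as large. Hence $\langle p_k,q_k\rangle\ge c|p_k|^2$. With $\eta_k=0$, S16 gives
$$
\tfrac{d}{dt}|\Delta_k|^2\le-c|p_k|^2+C|h_k|^2 .
$$
Thus $\Delta_k$ is bounded and $p_k\in L^2$. It follows that $a_k,b_k,u_k,w_k$ are bounded. On a compact interval containing their entries, $\phi'$ is bounded below, so $|q_k|\le C|p_k|$ and $q_k\in L^2$. By S18, $K_{k-1}$ is bounded and $A_{k-1}\in L^2$. By S17, $A_{k-1}$ is also bounded. This completes the induction.

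In both cases, upward induction from $h\in L^2$ gives $r_k-\bar r_k\in L^2$. Since $q\in L^2$, also $\phi(w_k)-\bar r_k\in L^2$. The identity $\Delta_kr_{k-1}=h_k-q_k$ and S17 now show that $\Delta_k\bar r_{k-1}$ and $K_{k-1}\bar r_k$ belong to $L^2$. The matrices $\bar r_k$ are constant and have full row rank, so $\Delta,K\in L^2$.

Finally, the inequalities above bound the derivative of $|\Delta|^2+|K|^2$ from above by an integrable function. This nonnegative quantity therefore has a limit. Because it is also integrable, the limit is zero. ∎
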